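\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pD}{\mathrm{pD}}
\newcommand{\aD}{\mathrm{aD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bary}{bar}

\title{When Does the Polar Depth Determine the Distribution?\\
\large $C^1$ Rigidity on Cones without Planes, and H\"older Flexibility in Dimension Three}
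\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polar depth was recently proposed for ordering one-sided, possibly heavy-tailed data, together with a limit theorem for its tail under multivariate regular variation. We ask whether it determines the distribution, and whether the limit theorem has a converse. Consider a convex cone of $\R^d$, $d\ge3$, that contains no plane. Let an angular density on this cone be $C^1$ up to the boundary, positive inside, and either positive on the boundary or increasing inwards near it. We prove that its depth determines it among all finite measures, and that convergence of the rescaled polar depth to the corresponding limit, uniformly on spheres, is equivalent to regular variation. Both conclusions fail for some such density on every cone that contains a plane. For $d=3$ the smoothness assumption is sharp on the H\"older scale: for every $\gamma<1$, an arbitrarily small local $C^\gamma$ perturbation places any such density in a segment of densities that all have the same depth. In particular, Tukey's depth determines every positive $C^1$ density on a convex body, in any dimension, but not every positive $C^\gamma$ density on a planar one.
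\end{abstract}

\tableofcontents

\section{Introduction}

A statistical depth is meant to do for multivariate data what the quantile function does on the real line. The standard example is the halfspace depth of Tukey \cite{Tukey}, which has been extrapolated beyond the range of heavy-tailed samples in \cite{ELL,HE}. Cl\'emen\c{c}on, Fern\'andes, Mozharovskyi and Sabourin \cite{CFMS} point out that it is poorly suited to data with positive coordinates, and introduce the \emph{polar depth}. At a point $x$, this is the least probability of a set $\{y:\|y\|\ge\|x\|,\ \ip uy\ge0\}$ containing $x$. They give a limit theorem for it under regular variation, and finite-sample bounds for its extrapolation. The limit is a power of the radius times the angular halfspace depth of the angular measure $\Phi$.

Everything the method learns about extremal dependence therefore passes through the depth of $\Phi$. Two questions follow. Does this function determine $\Phi$, as a quantile function would? And if the polar depth has the tail behaviour on which extrapolation relies, must the distribution be regularly varying? The obstacle is that a depth records the mass of a halfspace only when that halfspace attains the minimum at some point. For an asymmetric law, an open set of halfspaces is typically never recorded, for instance those whose probability lies between the maximal depth and $1/2$. The Cram\'er--Wold theorem does not apply.

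We show that the answers are governed by one derivative of the density and by the shape of the cone that carries the data.
\begin{itemize}
\item \emph{Rigidity.} Both answers are positive in every dimension $d\ge3$ if the cone contains no plane and the angular density is $C^1$, positive inside the cone, and satisfies the boundary condition of Definition~\ref{def:regular} (Theorems~\ref{thm:rigid} and~\ref{thm:converse}). No symmetry is assumed, the depth contours may have corners, and the competing distribution is arbitrary.
\item \emph{Flexibility.} For $d=3$, the first nontrivial dimension, both answers become negative if $C^1$ is replaced by $C^\gamma$ for any $\gamma<1$. Counterexamples exist arbitrarily close to every density covered by the rigidity theorem (Theorems~\ref{thm:flex} and~\ref{thm:noconverse}).
\item \emph{The cone.} Every cone containing a plane carries positive $C^1$ counterexamples (Proposition~\ref{prop:plane}). So one coordinate of unrestricted sign is harmless, while two are not.
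\end{itemize}
Through the gnomonic projection, these results also locate the H\"older threshold in the characterization problem for Tukey's depth, for positive densities on planar convex bodies (Corollary~\ref{cor:tukey}).

Section~\ref{sec:background} fixes the notation and reviews earlier work. Section~\ref{sec:ident} contains the identifiability results, and Section~\ref{sec:tail} their consequences for regular variation. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

Throughout, $d\ge3$ and $m=d-1$. The unit sphere of $\R^d$ is $\Sp$, and $r(x)=\|x\|$, $\theta(x)=x/\|x\|$. For $u\ne0$ we put $H_u=\{x:\ip ux\ge0\}$. A \emph{cone} is always closed, convex, different from $\R^d$, and has nonempty interior. A \emph{plane} is a two-dimensional linear subspace.

\subsection{Polar, Angular and Halfspace Depths}

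The angular halfspace depth of a finite measure $\Psi$ on $\Sp$ is
\[
\aD(x;\Psi)=\inf\{\Psi(H_u\cap\Sp):\ u\neq0,\ x\in H_u\}.
\]
For a measure $P$ on $\R^d$ that is finite away from the origin, and $t>0$, let $P_{\theta,t}(A)=P\{x: r(x)\ge t,\ \theta(x)\in A\}$. The polar depth of \cite{CFMS} is
\begin{equation}\label{eq:pd}
\pD(x;P)=\aD\big(\theta(x);P_{\theta,r(x)}\big),\qquad x\ne0 .
\end{equation}
The halfspace depth of $\xi\in\R^m$ is the infimum of the masses of the closed affine halfspaces containing $\xi$. Suppose that $\Psi$ is carried by $\{x_d>0\}$. Then $\aD(\cdot\,;\Psi)$ vanishes on $\{x_d\le0\}$, and the gnomonic projection $x=(x',x_d)\mapsto x'/x_d$ turns it into the halfspace depth of the image measure \cite{NL}.

We use two classical facts. The first is Rado's centerpoint theorem \cite{Rado}, read through this projection: a finite measure on a closed spherical cap smaller than a hemisphere has, at some point of the cap, depth at least $1/d$ times its mass. The second is that if $\Psi_n\to\Psi$ weakly and $\Psi$ has a density, then $\Psi_n(H_u)\to\Psi(H_u)$ uniformly in $u$, so that the depths converge uniformly.

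\subsection{Multivariate Regular Variation}

Given $\alpha>0$ and a finite nonzero measure $\Phi$ on $\Sp$, define $\nu$ on $\R^d\setminus\{0\}$ by $\nu_{\theta,s}=s^{-\alpha}\Phi$ for $s>0$. A distribution $P$ is regularly varying with scaling function $b$ and limit $\nu$ if
\begin{equation}\label{eq:rv}
b(t)P_{\theta,ts}\to s^{-\alpha}\Phi\quad\text{weakly as }t\to\infty,\text{ for every }s>0;
\end{equation}
see \cite{Resnick}. We call $\Phi$ the angular measure. By \eqref{eq:pd}, $\pD(x;\nu)=r(x)^{-\alpha}\aD(\theta(x);\Phi)$. This is the limit that appears in \cite[Theorem 4.1]{CFMS}.

\subsection{Depth and Identifiability - Related Works}

Identifiability is not addressed in \cite{CFMS}. For the halfspace depth it is a long-standing problem, surveyed in \cite{Nagy20,NSW}. Laketa and Nagy \cite{LN} list three classes of measures known to be determined by their depth: univariate measures, measures with finite support \cite{SR,Kos02}, and measures possessing all Dupin floating bodies \cite{NSW}. The last class extends the smooth-contour theorem of Kong and Zuo \cite{KZ}, which rests on the Cram\'er--Wold theorem. It already excludes the uniform law on a triangle.

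Nagy \cite{Nagy21} showed that the depth does not determine every distribution. His examples, like those in \cite{Nagy20}, have no first moment. Absolute continuity with compact support had been put forward as a sufficient condition in \cite{Kos03}. Theorem~\ref{thm:flex} shows that it is not sufficient, even for positive H\"older densities.

Our proofs borrow several ideas. Dupin's observation, that a minimizing hyperplane has its barycentre at the point considered, is used throughout (see \cite{NSW}). The local support theorem for the Radon transform is due to Strichartz \cite{Strichartz}; Boman and Lindskog \cite{BL} applied such theorems to regular variation on cones. The exponential weight in Proposition~\ref{prop:contact} is the convexification device of Carleman estimates \cite{Hormander}. The proof of Theorem~\ref{thm:flex} combines Nash's iteration with smoothing \cite{Nash} and the correction of a function on thin sets, as in Menshov's theorem \cite{Bary}.

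\section{Identifiability from the Polar Depth}\label{sec:ident}

\subsection{Regular Angular Measures}

\begin{definition}[Regular angular measure]\label{def:regular}
A measure $\Phi$ on $\Sp$ is \emph{regular on the cone $\cC$} if it has a density $\phi\one_\cC$, where $\phi\in C^1(\Sp)$ is positive on $\Sp\cap\inte\cC$, and if one of the following conditions holds.
\begin{enumerate}
\item[(a)] $\phi$ is positive on $\Sp\cap\partial\cC$.
\item[(b)] For some $o\in\Sp\cap\inte\cC$, the function $\rho(x)=\|x\|^{-d}\phi(\theta(x))$ has a positive derivative in the direction $o$ at all points of $\Sp\cap\inte\cC$ close enough to $\partial\cC$.
\end{enumerate}
\end{definition}

The cone itself need not be smooth. Condition (b) accommodates densities that vanish on the boundary.

\begin{example}[Dirichlet and H\"usler--Reiss models]\label{ex:models}
Let $\cC=\R^d_+$. If an exponent measure has density $\lambda$, homogeneous of degree $-d-1$, then $\rho(x)=\|x\|\lambda(x)$. Condition (b) therefore holds, with $o$ on the diagonal, as soon as $\sum_j\partial_j\log\lambda>0$ near the boundary.

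In the Dirichlet model \cite{CT}, $\lambda(x)\propto\ip ax^{-1-\sum_j a_j}\prod_jx_j^{a_j-1}$, and the sum equals $\sum_j(a_j-1)/x_j+O(1)$ on $\Sp$. The model is regular when all $a_j\ge2$.

In the H\"usler--Reiss model \cite{HR}, $\lambda(x)\propto\prod_jx_j^{-a_j}\exp\{-\frac12\sum_{i<j}c_{ij}\log^2(x_i/x_j)\}$, and the sum equals
\[
\sum_{i<j}c_{ij}\,(x_i^{-1}-x_j^{-1})\log(x_j/x_i)-\sum_ja_j/x_j .
\]
If all $c_{ij}>0$, the terms of the first sum are nonnegative, and the one formed with the smallest and largest coordinates dominates the second sum. Moreover $\lambda$ and its gradient tend to zero at the boundary. So these models are regular, as are finite mixtures of all the models above.
\end{example}

\subsection{Rigidity of Continuously Differentiable Densities}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\Phi$ be regular on a cone that contains no plane. If $(\Psi_n)$ is any sequence of finite measures on $\Sp$ such that
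\[
\sup_{x\in\Sp}\big|\aD(x;\Psi_n)-\aD(x;\Phi)\big|\to0,
\]
then $\Psi_n\to\Phi$ weakly. In particular, $\Phi$ is the only finite measure on $\Sp$ with depth $\aD(\cdot\,;\Phi)$.
\end{theorem}

The proof is by unique continuation. Let $K$ be the convex hull, in the gnomonic chart, of the set where $\Phi$ and a competitor differ. We first show that $K$ stays away from the boundary. We then find a supporting hyperplane of $K$ near which \emph{every} halfspace is recorded by the depth. The support theorem removes a cap from $K$, which is a contradiction.

By \eqref{eq:pd}, the theorem can be applied at each radius.

\begin{corollary}[The polar depth determines the distribution]\label{cor:P}
Let $P$ be a distribution with a density, such that $P_{\theta,t}$ is regular on a cone containing no plane for every $t>0$. Any distribution $Q$ on $\R^d$ with $\pD(x;Q)=\pD(x;P)$ for all $x\neq0$ equals $P$.
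\end{corollary}

The hypothesis holds when $P$ has density $g\one_\cC$, where $\cC$ contains no plane and $g$ is positive and $C^1$ on $\R^d\setminus\{0\}$, with $g(x)+\|x\|\,\|\nabla g(x)\|=O(\|x\|^{-d-\eps})$ at infinity for some $\eps>0$. Student and Gaussian laws conditioned on $\R_+^d$ or on $\R_+^{d-1}\times\R$ are examples.

\subsection{Flexibility below One Derivative}

\begin{theorem}[Flexibility]\label{thm:flex}
Let $d=3$ and let $\Phi$ be regular on a cone $\cC$. Let $U\subset\Sp\cap\inte\cC$ be open and nonempty, $\gamma\in(0,1)$ and $\eps>0$. There exist functions $w$ and $f\ne0$, compactly supported in $U$ and with zero integral, such that $\|w\|_{C^\gamma}\le\eps$, $\|f\|_{C^1}\le\eps$, and the following holds. The densities
\[
\phi\one_\cC+w+sf,\qquad s\in[-1,1],
\]
are positive on $\Sp\cap\inte\cC$, and the corresponding measures $\Phi_s$ all have the same angular depth.
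\end{theorem}

The function $w$ is a sum of tiny oscillating fans. Each fan prevents a thin pencil of halfspaces from attaining the depth. The function $f$ is then built so that it changes the masses of these halfspaces only, and only slightly.

\begin{corollary}[Tukey's depth]\label{cor:tukey}
Let $C\subset\R^m$, $m\ge2$, be a convex body, and let $p\one_C$ be a probability density with $p\in C^1(\R^m)$ positive on $C$.
\begin{enumerate}
\item[(i)] No other distribution on $\R^m$ has the same halfspace depth.
\item[(ii)] If $m=2$ and $\gamma\in(0,1)$, every neighbourhood of $p$ in $C^\gamma(C)$ contains two distinct positive probability densities with the same halfspace depth.
\end{enumerate}
\end{corollary}

This is the image of Theorems~\ref{thm:rigid} and~\ref{thm:flex} under the gnomonic projection. Finally, the assumption on the cone in Theorem~\ref{thm:rigid} cannot be weakened.

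\begin{proposition}[Cones containing a plane]\label{prop:plane}
On every cone that contains a plane, there is a nontrivial segment of regular measures, all satisfying \emph{(a)}, with the same total mass and the same angular depth.
\end{proposition}

\begin{remark}[Number of positive coordinates]
The polar depth is recommended in \cite{CFMS} for data with at least one positive coordinate. On $\R_+^j\times\R^{d-j}$, $1\le j\le d$, the depth determines all regular angular measures exactly when $j\ge d-1$.
\end{remark}

\section{Regular Variation from the Tail of the Polar Depth}\label{sec:tail}

\begin{theorem}[Converse of the tail limit theorem]\label{thm:converse}
Let $\nu$ have index $\alpha>0$ and an angular measure that is regular on a cone containing no plane. For any distribution $P$ on $\R^d$ and any positive function $b$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is regularly varying with scaling function $b$ and limit $\nu$.
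\item[(ii)] For every $s>0$, $\ \sup_{\|x\|=s}|b(t)\,\pD(tx;P)-\pD(x;\nu)|\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Here $P$ need not have a density, nor be supported in the cone.

\begin{remark}[Standardized margins]
Let $P$ have continuous margins $F_j$, and put $v(x)=(1/(1-F_j(x_j)))_{j\le d}$. The standardized polar depth of \cite{CFMS} is $\pD(v(x);v_\#P)$. Theorem~\ref{thm:converse} applies to $v_\#P$ with $\alpha=1$ and $b(t)=t$. So for a regular model on $\R_+^d$, such as those of Example~\ref{ex:models}, the tail of the standardized depth characterizes the copulas in its domain of attraction.
\end{remark}

\begin{theorem}[Exact homogeneity without regular variation]\label{thm:noconverse}
Let $\alpha>0$, and let $(\Phi_s)_{|s|\le1}$ be a segment given by Theorem~\ref{thm:flex} or Proposition~\ref{prop:plane}, normalized to have mass one. There is a distribution $P$ with a density, which is not regularly varying, such that
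\[
P\{r\ge t\}=t^{-\alpha}\quad(t\ge1),\qquad \pD(x;P)=r(x)^{-\alpha}\aD(\theta(x);\Phi_0)\quad(r(x)\ge1).
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For regular angular measures on cones without a plane, the polar depth loses no information on extremal dependence, and its tail limit theorem can be reversed. The condition on the cone is necessary in every dimension. In dimension three, no H\"older exponent below one can replace $C^1$ smoothness. We have not settled the Lipschitz endpoint, nor the critical exponent for $d\ge4$, which may be smaller than one. The stability in Theorem~\ref{thm:rigid} is qualitative. A modulus of continuity would give rates for procedures that fit dependence models by matching depth contours.

\appendix

\section{Proofs and Intermediate Results}

\subsection{Notation for the Proofs}\label{sec:notation}

Let $\Phi$ be regular on $\cC$, and write $D=\aD(\cdot\,;\Phi)$ and $F(u)=\Phi(H_u\cap\Sp)$. Both functions are continuous, and $D>0$ exactly on $\inte\cC$. Let $\cU=\{u:0<F(u)<\Phi(\Sp)\}$. This is the set of $u$ for which $u^\perp$ meets $\inte\cC$.

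Let $L=\cC\cap(-\cC)$. After a rotation, $x_d>0$ on $\cC\setminus L$ and $x_d=0$ on $L$. In the gnomonic chart, $\Phi$ becomes a measure $\mu$ on $C=\{\xi:(\xi,1)\in\cC\}$, whose halfspace depth we still call $D$. If $L=\{0\}$, then $C$ is a convex body. If $L$ is a line, then $C$ is a cylinder with compact cross-section.

In the chart we write $H(v,t)=\{\xi:\ip v\xi\ge t\}$ and $F(v,t)=\mu(H(v,t))$, which corresponds to $u=(v,-t)$. By Lemma~\ref{lem:reg}, on the hyperplanes that meet $\inte C$ the functions
\[
R=-\partial_tF>0\qquad\text{and}\qquad \bary=\nabla_vF/R
\]
are locally Lipschitz. The point $\bary(v,t)$ is the barycentre of the section. It lies in $\inte C$ and on the hyperplane.

For $\xi\in\inte C$ put $\Gamma(\xi,v)=F(v,\ip v\xi)$, so that $D(\xi)=\min_{\|v\|=1}\Gamma(\xi,v)$. The function $\Gamma$ is homogeneous of degree zero in $v$, and $\nabla_v\Gamma=R\cdot(\bary-\xi)$. Hence
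\begin{equation}\label{eq:dupin}
\text{if $H(v,t)$ attains the depth of $\xi\in\inte C$, then }\xi=\bary(v,t).
\end{equation}
A halfspace is \emph{exposed} if it is the only one attaining the depth of some point of $\inte C$. We use the same word for the corresponding $H_u$.

\subsection{Proof of Theorem~\ref{thm:rigid}}

\noindent\textbf{Intermediate result.} The next proposition is the core of the proof.

\begin{proposition}[An exposed supporting halfspace]\label{prop:contact}
Let $K\subset\inte C$ be nonempty, compact and convex, with support function $h$, and suppose that $\min_KD<\max D$. There is a unit vector $u\in\R^m$ such that all halfspaces close enough to $H(u,h(u))$ are exposed.
\end{proposition}

\begin{proof}
All directions $u,v$ below are unit vectors of $\R^m$.

\emph{Step 1: constants.} Let $\pi(v)=F(v,h(v))$. Each halfspace $H(v,h(v))$ contains a point of $K$, and $\Gamma(\xi,v)\ge\pi(v)$ for $\xi\in K$. So $a_0:=\min\pi=\min_KD$. Choose a closed ball $B$ and $\eps_0>0$ such that $D\ge a_0+2\eps_0$ on $B$. For $c\in B$ put $h_c(v)=h(v)-\ip vc$. Since $R$ is locally bounded, there is $r_0>0$ such that
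\begin{equation}\label{eq:r0}
h_c(v)\ge r_0\quad\text{whenever } c\in B \text{ and }\pi(v)\le a_0+\eps_0 .
\end{equation}
For $a\in[a_0,\max\pi]$ define $q_a(v)$ by $F(v,q_a(v))=a$. Let $R_a(v)$ be the mean of $R(v,\cdot)$ between $h(v)$ and $q_a(v)$, so that
\[
\pi(v)-a=R_a(v)\,\big(q_a(v)-h(v)\big).
\]
The hyperplanes involved form a compact subset of $\cU$. So $q_a$ and $R_a$ are Lipschitz, and $R_a$ is bounded away from zero, uniformly in $a$. Hence there is $M>0$ such that, for all $a,u,v$,
\begin{equation}\label{eq:beta}
\beta-1-\log\beta\le M\|v-u\|^2,\qquad\text{where }\beta=R_a(u)/R_a(v).
\end{equation}
Put $N=4M/r_0$.

\emph{Step 2: a penalized minimum.} For $c\in B$, let $u$ minimize $\pi(v)-\eps e^{-Nh_c(v)}$, and set
\[
a=\pi(u),\qquad r=h_c(u),\qquad \sigma=\eps Ne^{-Nr}/R(u,h(u)).
\]
Fix $\eps>0$ so small that $a\le a_0+\eps_0$ and $\sigma<1$ for all $c\in B$. Then $r\ge r_0$ by \eqref{eq:r0}. Note that $q_a(u)=h(u)$ and $R_a(u)=R(u,h(u))$.

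Take any $v$ and let $s=h_c(v)-r$. Using minimality, then $\beta e^{-Ns}\ge1+\log\beta-Ns$, then \eqref{eq:beta}, we get
\[
q_a(v)-h(v)\ \ge\ \frac{\sigma\beta}{N}\big(e^{-Ns}-1\big)\ \ge\ -\sigma s-\frac{\sigma r_0}{4}\|v-u\|^2 .
\]
Choose $y=y(u)\in K$ with $\ip uy=h(u)$, and put $\xi=(1-\sigma)y+\sigma(c+ru)$. Then
\[
\ip v\xi\le h(v)-\sigma s-\frac{\sigma r}{2}\|v-u\|^2,
\]
with equality at $v=u$. Subtracting gives $q_a(v)-\ip v\xi\ge\frac14\sigma r_0\|v-u\|^2$. Thus $D(\xi)=a$, so $\xi\in\inte C$, and for some $\kappa>0$,
\begin{equation}\label{eq:margin}
\Gamma(\xi,v)\ge\Gamma(\xi,u)+\kappa\|v-u\|^2\quad\text{for all }v,\qquad \ip u\xi=h(u).
\end{equation}

\emph{Step 3: avoiding exceptional hyperplanes.} By \eqref{eq:dupin},
\[
c=y-ru+\sigma^{-1}\big(\bary(u,h(u))-y\big).
\]
For a given $u$, this confines $c$ to a smooth curve parametrized by $r$. As $c$ ranges over a ball and $m\ge2$, uncountably many directions $u$ arise.

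On the other hand, only countably many supporting hyperplanes of $K$ are exceptional in the sense of Lemma~\ref{lem:reg}. To see this, work in $\R^d$. The singular points of $\partial\cC$ have $\sigma$-finite $(d-2)$-dimensional measure \cite{AK}. So only countably many subspaces of dimension $d-2$ contain a set of them of positive measure. Such a subspace misses $\inte\cC$, since otherwise it would meet $\partial\cC$ in a null set. It therefore misses $K\times\{1\}$, and lies in at most two hyperplanes supporting $K$. The remaining exceptional hyperplanes intersect pairwise in null sets of singular points, so they are countable too. We choose $c$ so that $\partial H(u,h(u))$ is not exceptional.

\emph{Step 4: openness.} Now $\nabla_v\Gamma$ is strictly differentiable at $(\xi,u)$. Let $Q$ be the quadratic form of its derivative in $v$. For $(u',t')$ near $(u,h(u))$ put $\xi'=\bary(u',t')$, so that $\nabla_v\Gamma(\xi',u')=0$. Then
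\[
\Gamma(\xi',v)-\Gamma(\xi',u')=\tfrac12Q(v-u')+o(\|v-u'\|^2)\qquad\text{as }(u',t',v)\to(u,h(u),u).
\]
By \eqref{eq:margin}, $Q$ is positive definite on $u^\perp$, and the direction of $v-u'$ approaches $u^\perp$. So the difference is positive for all $v\ne u'$ in a fixed neighbourhood of $u$. Outside this neighbourhood it is positive by \eqref{eq:margin} and continuity. Hence $H(u',t')$ is exposed.
\end{proof}

\noindent\textbf{Main argument.}

\emph{Step 1: a limit measure.} By the centerpoint theorem, $\limsup_n\Psi_n(B)\le d\,\sup_BD$ for every small closed cap $B$. The total masses are therefore bounded, and we may assume that $\Psi_n\to\Psi$ weakly. We must show that $\Psi=\Phi$. The same inequality shows that $\Psi$ is carried by $\cC$ and has no atom on $\partial\cC$. As $L\cap\Sp$ has at most two points, $\Psi$ corresponds to a measure $\mu'$ on $C$.

If $x\in H_u$, then $\Psi(H_u)\ge\limsup_n\Psi_n(H_u)\ge D(x)$. Next take unit vectors $u_n$ that nearly attain $\aD(x;\Psi_n)$, and a limit point $u$. Along the subsequence, every compact subset of $\inte H_u$ is eventually contained in $H_{u_n}$. So $x\in H_u$ and $\Psi(\inte H_u)\le D(x)$. In the chart, for every $\xi$,
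\begin{equation}\label{eq:sandwich}
\mu'(H)\ge D(\xi)\ \text{ for all }H\ni\xi,\qquad \mu'(\inte H')\le D(\xi)\ \text{ for some $H'$ with }\xi\in\partial H'.
\end{equation}
Let $\lambda=\mu'-\mu$, and let $Z$ be the support of $\lambda$.

\emph{Step 2: recorded halfspaces.} We claim that
\begin{equation}\label{eq:recorded}
\mu'(\inte H)\le\mu(H)\le\mu'(H)\qquad\text{if $H$ is exposed or }\mu(H)=0 .
\end{equation}
If $\mu(H)=0$, then $\inte H$ misses $C$ and the claim is clear. Let $H=H(v,t)$ be the only minimizer at $\xi$. Then $D$, a minimum of $C^1$ functions over a compact set, is differentiable at $\xi$ with gradient $-R(v,t)v\neq0$. Take $H'$ as in \eqref{eq:sandwich}. Each point of $\inte H'$ lies in a closed halfspace inside $\inte H'$, so $D\le D(\xi)$ on $\inte H'$. This forces $H'=H$, and the claim follows.

Suppose that \eqref{eq:recorded} holds for $H(v,t)$ at all $t$ in an open interval. Then $\lambda(H(v,t))=0$ for all but countably many such $t$. So the image of $\lambda$ under $\ip v\cdot$ vanishes on the interval. This is how we shall apply Lemma~\ref{lem:support}.

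\emph{Step 3: $Z$ is a compact subset of $\inte C$.} If $L$ is a line, apply Lemma~\ref{lem:caps}(i) with $u_0=(0,\dots,0,-1)$, whose face is $L$. It gives \eqref{eq:recorded} for all unit $v$ and all large $t$. Lemma~\ref{lem:support}, applied along the two directions of the axis, shows that $Z$ is bounded. So $Z$ is compact in all cases.

Let $\xi_0\in\partial C$. Let $\ell_0$ be a nonconstant affine function with $\ell_0\le0$ on $C$ and $\ell_0(\xi_0)=0$. If the face $C\cap\{\ell_0=0\}$ has dimension less than $m-1$, put $\ell_1=1$. Otherwise choose an affine $\ell_1$ that is positive at $\xi_0$ and negative at another point $\xi_1$ of the face. Consider the halfspaces
\[
\{\ell_0+\eps(\ell-\tau)\ge0\},\qquad \text{$\ell$ affine and near $\ell_1$},\quad \tau\ge0 .
\]
They miss $Z$ when $\tau$ exceeds a constant independent of $\eps$. For the remaining $\tau$, they satisfy \eqref{eq:recorded} once $\eps$ is small, by Lemma~\ref{lem:caps}. In the second case part (ii) of that lemma applies, because their traces on $C$ lie in $\{\ell\ge0\}$ and so stay away from $\xi_1$. By Lemma~\ref{lem:support}, $\lambda$ vanishes on $\{\ell_0+\eps\ell_1>0\}$. Hence $\xi_0\notin Z$.

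\emph{Step 4: $Z$ contains only deepest points.} Suppose not, and apply Proposition~\ref{prop:contact} to the convex hull $K$ of $Z$. For some $\eps>0$ and all $v$ near $u$, the halfspaces $H(v,t)$ with $t>h(u)-\eps$ are exposed or miss $Z$. By Lemma~\ref{lem:support}, $\lambda$ vanishes on $\{\ip u\xi>h(u)-\eps\}$. This open set meets $Z$, a contradiction.

\emph{Step 5: the deepest point.} There is only one deepest point. If there were two, their midpoint would be deepest as well. A halfspace attaining its depth contains one of the two points, and so attains that depth too, contrary to \eqref{eq:dupin}. Thus $\Psi=\Phi+c\,\delta_{x^*}$ with $c\ge0$, where $x^*$ is the deepest point.

Let $B$ be a small closed cap centred at $x^*$, and let $x_n\in B$ be a centerpoint of $\Psi_n|_B$. The depth is superadditive in the measure, and $\Psi_n|_{B^c}\to\Phi|_{B^c}$ weakly. Therefore
\[
\aD(x_n;\Psi_n)\ge D(x_n)-\Phi(B)+c/d-o(1).
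\]
The left side is $D(x_n)+o(1)$. So $c\le d\,\Phi(B)$ for every such $B$, and $c=0$. \qed

\subsection{Proof of Theorem~\ref{thm:flex}}

We work in the chart, with coordinates $(x,y)$. On compact sets, densities on the sphere and in the chart differ by a smooth positive factor. After an affine change of coordinates, the image of $U$ contains $[-3,3]^2$. Let $p_0$ be the density of $\mu$, with $p_0\ge2c_0>0$ on this square. We may assume $\gamma\ge1/2$.

For a closed halfplane $H$ write $Tg(H)=\int_Hg$. Halfplanes form a cylinder with coordinates (angle, offset), on which we take $C^k$ norms. A function of halfplanes is \emph{odd} if it changes sign when $H$ is replaced by the opposite halfplane. If $\int g=0$, then $Tg$ is odd. In this subsection $C$ denotes constants, and $O(n^{-\infty})$ means $O(n^{-q})$ for every $q$.

Call $p$ \emph{admissible} if $p-p_0$ is smooth, supported in $[-2,2]^2$ and bounded by $c_0$. Consider the halfplanes whose boundary meets $[-\frac52,\frac52]^2$, and let $M(p)$ be one plus the $C^{1,1}$ norm of $Tp$ on this set. It is finite by Lemma~\ref{lem:reg}, and
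\[
M(p+w)\le M(p)+C\|\nabla w\|_\infty
\]
if $p+w$ is admissible too. On this set $R$ is bounded below, uniformly in $p$. So the barycentre is bounded, is $CM(p)$-Lipschitz as a function of the line, and moves by at most $C\|w\|_\infty$ when $p$ is replaced by $p+w$.

A \emph{row} at scale $n$ is a segment $\{\sigma\}\times[-\frac32,\frac32]$ with $|\sigma|\le\frac32$. Its \emph{marks} are its points with ordinate in $n^{-5}\mathbb Z$. Given $p$ and $\delta>0$, its \emph{slit set} consists of the halfplanes whose boundary line
\begin{itemize}
\item has slope in $[-2,2]$,
\item crosses the row within $\delta$ of a mark, and
\item has its $p$-barycentre at distance at least $1/n$ from the line $x=\sigma$.
\end{itemize}
Horizontal rows are defined by exchanging the axes.

\medskip\noindent\textbf{Intermediate results.} The first lemma hides a slit set from the depth. Its cost in Lipschitz norm does not depend on $\delta$.

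\begin{lemma}[Hiding a slit set]\label{lem:hide}
Let $n$ be large, $\delta\le n^{-10}$, $p$ admissible and $M=M(p)$. For any row there is a smooth $w$, supported in $[-2,2]^2$ and with zero integral, such that
\[
\|\nabla w\|_\infty\le CMn^8,\qquad\|w\|_\infty\le CMn^8\delta,
\]
and every $H$ in the slit set is covered by two halfplanes $H_\pm$ satisfying
\[
T(p+w)(H_\pm)\le T(p+w)(H)-2\delta^2 .
\]
\end{lemma}

\begin{proof}
Take a nonzero real $\varphi\in C_c^\infty(1,2)$ with $\int\varphi(z)\,dz=\int z\varphi(z)\,dz=0$, and put $J(\tau)=\int\varphi(z)e^{i\tau/z}dz$. The function $J$ is analytic and rapidly decreasing, with $J(0)=0$. Its primitive $-i\int z\varphi(z)e^{i\tau/z}dz$ vanishes at $0$ and at $\pm\infty$, so $J$ has zero integral on each half-line. Its spectrum lies in $(0,\infty)$, so for real $\omega$ the function $\operatorname{Re}(e^{i\omega}J)$ is not identically zero. It therefore takes both signs on each half-line.

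By compactness in $\omega$, after multiplying $\varphi$ by a constant, there is $\tau_1\ge1$ with the following property. For every $\omega$, the function $\operatorname{Re}(e^{i\omega}J)$ takes a value $\ge4$ and a value $\le-4$ on each of $[0,\tau_1]$ and $[-\tau_1,0]$. Choose $\tau_0\in(0,1)$ with $|J|\le1$ on $[-\tau_0,\tau_0]$.

Put $\bar\delta=\delta/\tau_0$, $\ell=n^{-5}/100$ and $\mathcal A=Mn^3\delta^2$. In coordinates centred at a mark, define the fan
\[
W(x,y)=\frac{\mathcal A}{\ell}\,\varphi\Big(\frac x\ell\Big)\chi\Big(\frac yx\Big)\cos\Big(\frac{\ell y}{\bar\delta x}\Big),
\]
where $\chi$ is smooth, equals one on $[-4,4]$ and vanishes outside $[-5,5]$. Let $w$ be the sum of the functions $-\partial_yW$ over all marks. Each is supported in $\ell\le x\le2\ell$, $|y|\le10\ell$, so the supports are disjoint. Each derivative costs a factor $O(1/\delta)$, which gives the stated bounds.

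A line $y=t+\vartheta x$ with $|\vartheta|\le3$ and $|t|\le\ell$ meets no other fan, and $\chi=1$ where it meets this one. The $w$-mass above the line is therefore
\begin{equation}\label{eq:fan}
\int W(x,t+\vartheta x)\,dx=\mathcal A\operatorname{Re}\big(e^{i\ell\vartheta/\bar\delta}J(t/\bar\delta)\big),
\end{equation}
and the mass below is its negative.

Let $H$ be in the slit set, so that $|t|\le\tau_0\bar\delta$ and $|Tw(H)|\le\mathcal A$. Rotate $H$ about the barycentre of its boundary so that the intercept runs through $[-\tau_1\bar\delta,\tau_1\bar\delta]$. The slope changes by at most $2\tau_1n\bar\delta$. So the phase $\ell\vartheta/\bar\delta$ changes by at most $2\tau_1n\ell=o(1)$. By \eqref{eq:fan}, there are two rotations, in opposite senses, giving halfplanes $H_\pm$ with $Tw(H_\pm)\le-3\mathcal A$. They cover $H$.

The mass $Tp$ is stationary under rotation about the barycentre, so $|Tp(H_\pm)-Tp(H)|\le CMn^2\delta^2$. The net decrease is at least $2\mathcal A-CMn^2\delta^2\ge2\delta^2$.
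\end{proof}

The second lemma shows that, away from the marks, the masses of halfplanes can be prescribed almost freely. We state it for the row $x=0$. A function of $(\vartheta,t)$ supported in $|\vartheta|\le2$ is identified with the odd function that takes this value on $\{y\ge t+\vartheta x\}$ and vanishes on vertical lines.

\begin{lemma}[Prescribing masses away from the marks]\label{lem:correct}
Fix $B\ge10$, and let $n^{-B}\le\delta\le n^{-10}$. Let $a(\vartheta,t)$ be supported in $|\vartheta|\le2$, $|t-t_0|\le Cn^{-3}$, where $|t_0|\le2$, and satisfy $\|a\|_{C^k}\le C_kn^{3k}$ for all $k$. There is a smooth $g$ with zero integral, supported within sup-distance $6/n$ of $(0,t_0)$, such that $\|g\|_{C^1}\le C\delta^{-5}$, the first moments of $g$ are $O(n^{-\infty})$, and
\[
Tg=a\psi+E .
\]
Here $\psi(t)=1$ unless $t$ is within $\delta$ of $n^{-5}\mathbb Z$, and $\|E\|_{C^k}=O(n^{-\infty})$ for every $k$. The constants depend only on $B$ and on those in the hypotheses.
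\end{lemma}

\begin{proof}
Put $s=n^{-5}$ and $\psi(t)=1-\sum_{k\in\mathbb Z}(s/\delta)\kappa((t-ks)/\delta)$, where $\kappa$ is a smooth probability density supported in $(-1,1)$. The function $\psi$ is $s$-periodic, with Fourier coefficients $\psi_0=0$ and $|\psi_k|\le1$. Translate so that $t_0=0$.

Denote by a tilde the Fourier transform in $t$. Then
\[
\widetilde{a\psi}(\vartheta,\eta)=\sum_{k\ne0}\psi_k\,\tilde a(\vartheta,\eta-2\pi k/s),
\]
and $\tilde a$ decays rapidly at the scale $n^3$. So this sum and all its derivatives are $O(n^{-\infty})$ on $|\eta|\le2n^5$. Let $G$ be its product with an even smooth cutoff that vanishes for $|\eta|\le n^5$ and equals one for $|\eta|\ge2n^5$. Since $a\psi$ is supported in $|t|\le Cn^{-3}$, and each derivative in $t$ costs $O(1/\delta)$,
\begin{equation}\label{eq:symbol}
\big|\partial_\vartheta^k\partial_\eta^l\big(|\eta|G\big)\big|\le C_{k,l,q}\,n^{3k-3l}\,\delta^{-2}(1+\delta|\eta|)^{-q}.
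\end{equation}
Define
\[
W(x,y)=(2\pi)^{-2}\iint e^{i\eta(y-\vartheta x)}\,|\eta|\,G(\vartheta,\eta)\,d\eta\,d\vartheta .
\]
This is a real Schwartz function with $\widehat W(-\vartheta\eta,\eta)=G(\vartheta,\eta)$. The Fourier transform in $t$ of $\int W(x,t+\vartheta x)\,dx$ is $\widehat W(-\vartheta\eta,\eta)$. Hence $T(-\partial_yW)=a\psi+O(n^{-\infty})$ in every $C^k$ norm. Also $\int W=0$. By \eqref{eq:symbol}, the derivatives of $W$ of order $k$ are $O(\delta^{-3-k})$.

It remains to localize $W$. Since $|\eta|\ge n^5$ on the support of $G$, each integration by parts in $\vartheta$ gains a factor $O(1/(n^2|x|))$. Where $|y|\ge3|x|$ we have $|y-\vartheta x|\ge|y|/3$, and each integration by parts in $\eta$ gains $O(1/(n^3|y|))$. As $\delta^{-1}\le n^B$, it follows that outside $[-1/n,1/n]\times[-3/n,3/n]$ every derivative of $W$ is $O\big(n^{-q}(1+|x|+|y|)^{-q}\big)$ for all $q$.

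Let $\zeta$ be a cutoff equal to one on this rectangle and supported in its double, and put $g=-\partial_y(\zeta W)$. All Schwartz seminorms of $(1-\zeta)W$ are $O(n^{-\infty})$, which gives the bound on $E$. Finally $\int xg=0$ and $\int yg=\int(\zeta-1)W=O(n^{-\infty})$.
\end{proof}

\noindent\textbf{Main argument.}

\emph{Step 1: parameters.} Let $A=74/(1-\gamma)$ and $B=5^8A$, and fix an integer $N\ge5^9B$. The number $n_1$ will be large and is chosen last. Put
\[
n_{j+1}=n_j^{5^8},\qquad \delta_i=n_1^{-5^{i-1}A},\qquad r_1=1,\quad r_{j+1}=r_j+20/n_j,\qquad K_j=[-r_j,r_j]^2 .
\]
We may assume that $r_j\le1.1$ for all $j$. Stage $j$ consists of the eight indices $i=8j-7,\dots,8j$. For these, $n_j^{-B}\le\delta_i\le n_j^{-A}$. They label eight rows at scale $n_j$: the vertical and the horizontal ones at positions $\pm r_j$ and $\pm(r_j+3/n_j)$.

\emph{Step 2: the rough density.} Apply Lemma~\ref{lem:hide} successively to row $i$, with $\delta_i$ and $p_{i-1}$, and put $p_i=p_{i-1}+w_i$. Each application multiplies $M$ by at most $n_j^9$. By induction, $M\le n_j$ at the start of stage $j$, and $M\le n_j^{73}\le n_{j+1}$ at its end. For $i$ in stage $j$ we obtain
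\[
\|\nabla w_i\|_\infty\le n_j^{73},\qquad\|w_i\|_\infty\le n_j^{73}\delta_i\le\delta_i^{1/2},\qquad\|w_i\|_{C^\gamma}\le3n_j^{73}\delta_i^{1-\gamma}\le3/n_j .
\]
So all $p_i$ are admissible, and $w=\sum_iw_i$ is as small as we wish in $C^\gamma$. Let $p=p_0+w$, and denote its depth by $D_p$.

The perturbations after $w_i$ change the mass of any halfplane by at most $C\delta_{i+1}^{1/2}=C\delta_i^{5/2}\le\delta_i^2/2$. Let $S_j$ be the union of the eight slit sets of stage $j$. Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:hidden}
Tp(H)\ge D_p(\xi)+n_j^{-2B}\qquad\text{for all }H\in S_j,\ \xi\in H .
\end{equation}

\emph{Step 3: one correction.} We construct smooth functions $f_j$, supported in $K_j$ and with zero integral, and smooth odd functions $e_j$, vanishing on the lines that miss $K_j$, such that
\begin{equation}\label{eq:induction}
Tf_j=e_j\quad\text{outside }S_1\cup\dots\cup S_{j-1}.
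\end{equation}
Start with such an $f_1$, independent of $n_1$, with $\int xf_1\ne0$ and $\|Tf_1\|_{C^N}\le1$. Put $e_1=Tf_1$.

Suppose that $f_j$ and $e_j$ are given, and write $n=n_j$. Let $\bar e_j$ be the convolution of $e_j$, at scale $n^{-3}$, with a fixed smooth compactly supported kernel. We take the kernel even in the offset, of integral one, and with vanishing moments of orders $1$ to $N-1$. Then $\bar e_j$ is odd, and
\begin{equation}\label{eq:mollify}
\|\bar e_j\|_{C^k}\le C_kn^{3k}\|e_j\|_\infty,\quad\|\bar e_j\|_{C^N}\le C\|e_j\|_{C^N},\quad\|e_j-\bar e_j\|_\infty\le Cn^{-3N}\|e_j\|_{C^N}.
\end{equation}
With a partition of unity on the space of lines, write $\bar e_j$ as a sum of $O(n^6)$ odd pieces $a_l$. Each is supported in a cell of diameter $n^{-3}$ and satisfies the first bound in \eqref{eq:mollify}.

We assign a row to each cell. The cell lies within $O(n^{-3})$ of a line that meets $K_j$. After exchanging the axes if necessary, this line has slope in $[-1,1]$, so it meets a vertical side of $K_j$. The two rows on that side are $3/n$ apart. So the abscissa of the line's barycentre, computed at the start of the stage, differs by at least $3/(2n)$ from that of one of these rows. Choose that row. Barycentres vary by $O(n^{-2})$ over the cell, because $M\le n$ at the start of the stage, and by $O(n^{-2})$ during the stage. Hence \emph{every line of the cell that passes within $\delta_i$ of a mark of this row bounds two halfplanes of $S_j$.}

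Apply Lemma~\ref{lem:correct} to $a_l/\|e_j\|_\infty$ with this row and its $\delta_i$, and multiply the result by $\|e_j\|_\infty$. (If $e_j=0$ there is nothing to correct.) We get $g_l$, supported in $K_{j+1}$, such that $Tg_l=a_l\psi_l+E_l$ and $a_l\psi_l=a_l$ outside $S_j$. The error $E_l$ is odd and vanishes on the lines that miss $K_{j+1}$, since $Tg_l$ and $a_l\psi_l$ have these properties. Then
\[
f_{j+1}=f_j-\sum_lg_l,\qquad e_{j+1}=e_j-\bar e_j-\sum_lE_l
\]
satisfy \eqref{eq:induction} at the next index.

\emph{Step 4: convergence.} For large $n_1$ we have $\|\sum_lE_l\|_{C^N}\le n_j^{-3N}\|e_j\|_\infty$. With \eqref{eq:mollify} and $n_j\ge n_1^j$, this gives
\[
\|e_{j+1}\|_{C^N}\le C^j,\qquad \|e_{j+1}\|_\infty\le C^jn_j^{-3N}\le n_j^{-2N}\le n_{j+1}^{-10B}.
\]
Moreover $\|f_{j+1}-f_j\|_{C^1}\le Cn_j^{6+5B}\|e_j\|_\infty$, which is at most $n_j^{-4B}$ for $j\ge2$. So $f_j$ converges in $C^1$ to a function $f$, supported in $[-2,2]^2$ and with zero integral. The corrections change $\int xf_1$ by at most $\sum_j1/n_j$. Hence $f\ne0$ if $n_1$ is large.

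By \eqref{eq:induction} and these bounds,
\begin{equation}\label{eq:ghost}
|Tf|\le n_j^{-2B}\quad\text{outside }S_1\cup\dots\cup S_{j-1}
\end{equation}
for all $j\ge2$. Multiply $f$ by a small positive constant, so that \eqref{eq:ghost} also holds for $j=1$ and $\|f\|_{C^1}$ is as small as required.

\emph{Step 5: the depths agree.} Let $|s|\le1$ and $\xi\in H$. If $H$ belongs to no $S_j$, then $Tf(H)=0$ by \eqref{eq:ghost}. Otherwise apply \eqref{eq:hidden} and \eqref{eq:ghost} with the least $j$ such that $H\in S_j$. In both cases $T(p+sf)(H)\ge D_p(\xi)$. A halfplane attaining $D_p(\xi)$ belongs to no $S_j$, by \eqref{eq:hidden}, so it gives equality. Thus $p+sf$ has depth $D_p$ for every $s\in[-1,1]$. \qed

\subsection{Proof of Proposition~\ref{prop:plane}}

After an affine change of coordinates in the chart, $C=\R^2\times C'$ and $0\in\inte C$. Write $z=(z_1,z_2,z')$. Let $\mu_1$ be the sum of three translates of a narrow smooth radial bump of mass $1/3$, centred at $(0,1,0)$, $(0,-1,0)$ and $(1,0,0)$. Let $\Phi$ be the sum of its lift to $\Sp$ and a uniform measure of mass $1/20$ on $\cC\cap\Sp$. Then $\Phi$ is regular and satisfies (a).

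The halfspaces $\{z_1\ge\frac12\}$ and $\{\pm z_2-z_1\ge-\frac12\}$ cover $\R^m$, and each has $\mu_1$-mass $1/3$. So every point has depth less than $0.4$. On the other hand, the law of $(z_2,z')$ under $\mu_1$ is symmetric. By continuity there is $\delta>0$ such that every halfspace in
\[
\mathcal H=\{H(v,t):\|v\|=1,\ |v_1|\le\delta,\ |t|\le2\delta\}
\]
has mass greater than $0.45$.

We now use the classical non-uniqueness for the Radon transform under polynomial decay (compare \cite[Section 5]{BL}). Let $a\neq0$ be an even smooth function on the circle, supported in $|\omega_1|<\delta$. Let $\beta\in C_c^\infty(-\delta,\delta)$ be even and nonzero, with vanishing moments up to order $d+3$. Define $g$ on $\R^2$ by $\hat g(\tau\omega)=a(\omega)\hat\beta(\tau)$. Then $\hat g\in C^{d+3}$, with rapidly decreasing derivatives, so $g$ and $\nabla g$ are $O(\|(z_1,z_2)\|^{-d-3})$. The projection of $g$ in the direction $\omega$ is $a(\omega)\beta$.

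Put $f(z)=g(z_1,z_2)\chi(z')$, where $\chi$ is a bump supported in $\inte C'\cap\{\|z'\|<\delta\}$, and $\chi=1$ if $m=2$. The integral of $f$ vanishes on $\R^m$ and on every halfspace outside $\mathcal H$. Its lift $x_d^{-d}f(x'/x_d)$, extended by zero, is $C^1$ on $\Sp$. Adding a small multiple of it to $\phi$ preserves (a). It changes only the masses of halfspaces in $\mathcal H$, and these stay above $0.4$. So the depth is unchanged. \qed

\subsection{Proofs of Results from Section~\ref{sec:tail}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By \eqref{eq:pd}, assertion (ii) says that for every $s>0$ the angular depth of $b(t)P_{\theta,ts}$ converges uniformly to that of $s^{-\alpha}\Phi$. This follows from \eqref{eq:rv}, because $\Phi$ has a density. Conversely, it implies \eqref{eq:rv} by Theorem~\ref{thm:rigid}, applied to $s^{-\alpha}\Phi$ along every sequence $t_n\to\infty$.
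\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noconverse}]
Let the radius have density $\alpha r^{-\alpha-1}$ on $[1,\infty)$, and given the radius $r$, let the angle have law $\Phi_{\sin(\log r)}$. Since $\Phi_s$ is affine in $s$, for $t\ge1$ we have $P_{\theta,t}=t^{-\alpha}\Phi_{s(t)}$, where
\[
s(t)=t^\alpha\int_t^\infty\alpha r^{-\alpha-1}\sin(\log r)\,dr=\operatorname{Im}\frac{\alpha\,e^{i\log t}}{\alpha-i}\in[-1,1].
\]
This gives the formula for the polar depth. The function $s(t)$ has no limit, so no normalization of $P_{\theta,t}$ converges to a nonzero measure.
\end{proof}

\section{Auxiliary Lemmas}

We keep the notation of Subsection~\ref{sec:notation}, and $\rho$ is as in Definition~\ref{def:regular}. For a unit vector $o\in\inte\cC$, the cone is an epigraph:
\[
\cC=\{\omega+zo:\ \omega\in o^\perp,\ z\ge g(\omega)\},
\]
where $g$ is finite, convex and positively homogeneous on $o^\perp$, hence Lipschitz.

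A point of $\partial\cC$ is \emph{singular} if it has more than one supporting hyperplane. The hyperplane $u^\perp$ is \emph{exceptional} if it contains a set of singular points of positive $(d-2)$-dimensional measure. A map $G$ is \emph{strictly differentiable} at $u$ if, for some linear map $Q$, we have $G(u')-G(u'')=Q(u'-u'')+o(\|u'-u''\|)$ as $u',u''\to u$.

\begin{lemma}[Regularity of halfspace masses]\label{lem:reg}
On $\cU$, the function $F$ is $C^1$, and $\nabla F$ is locally Lipschitz with $\nabla F(u)\in u^\perp\cap\inte\cC$. If $u^\perp$ is not exceptional, then $\nabla F$ is strictly differentiable at $u$.
\end{lemma}

\begin{proof}
Let $e$ be a unit vector, $\Sigma$ the unit sphere of $e^\perp$, and $a\in e^\perp$. Parametrizing $\Sp$ by $\theta(\omega+ze)$ gives
\begin{equation}\label{eq:F}
F(a-e)=\int_\Sigma\int_{-\infty}^{\ip a\omega}(\rho\one_\cC)(\omega+ze)\,dz\,d\omega .
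\end{equation}
If $u=a-e\in\cU$, then $u^\perp\cap\partial\cC$ is null in $u^\perp$. By dominated convergence $F$ is $C^1$ there. Together with Euler's relation $\ip{\nabla F(u)}u=0$, differentiation gives
\begin{equation}\label{eq:gradF}
\nabla F(a-e)=\int_\Sigma X\,(\rho\one_\cC)(X)\,d\omega,\qquad X=\omega+\ip a\omega e .
\end{equation}
This is a positive combination of the points of the section, so it lies in $u^\perp\cap\inte\cC$.

Fix a unit $u\in\cU$, take $e=-u$, and choose $o\in\Sigma\cap\inte\cC$. Write $\omega=\theta(\tau+zo)$, with $\tau$ in the unit sphere of $\{e,o\}^\perp$. Then $X\in\cC$ if and only if
\[
z\ge g\big(\tau+\ip a{\tau+zo}e\big).
\]
For small $a$ the right side is $\frac12$-Lipschitz in $z$. The condition therefore reads $z\ge\zeta(a,\tau)$, where $\zeta$ is bounded and uniformly Lipschitz in $a$. Integrating in $z$ gives $\nabla F(a-e)=\int I(a,\tau,\zeta(a,\tau))\,d\tau$ with $I$ of class $C^1$. So $\nabla F$ is locally Lipschitz.

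If $u^\perp$ is not exceptional, then $g$ is differentiable at almost every $\tau$. A convex function is strictly differentiable wherever it is differentiable. For such $\tau$, the map $\zeta(\cdot,\tau)$ is therefore strictly differentiable at $0$. The last assertion follows by dominated convergence and homogeneity.
\end{proof}

The next lemma is Strichartz's local support theorem \cite{Strichartz}; see also \cite[proof of Theorem B]{BL}. We recall the argument in the form that we need.

\begin{lemma}[Local support theorem]\label{lem:support}
Let $v_0\ne0$, and let $\lambda$ be a finite signed measure on $\R^m$ whose support has a bounded projection on $v_0^\perp$. Suppose that, for all $v$ near $v_0$, the image of $\lambda$ under $\ip v\cdot$ vanishes on $(t_0,\infty)$. Then $\lambda$ vanishes on $\{\ip{v_0}\xi>t_0\}$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(t_0,\infty)$. Differentiate the identity $\int\chi(\ip v\xi)\,d\lambda=0$ at $v_0$, $k$ times, in directions orthogonal to $v_0$. This gives $\int q(\xi)\chi^{(k)}(\ip{v_0}\xi)\,d\lambda=0$ for every monomial $q$ of degree $k$ on $v_0^\perp$. So on $(t_0,\infty)$ the image of $q\lambda$ has a polynomial density. Being a finite measure, it vanishes there. The Weierstrass theorem completes the proof.
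\end{proof}

\begin{lemma}[Small caps are exposed]\label{lem:caps}
Let $u_0\ne0$ satisfy $\ip{u_0}\cdot\le0$ on $\cC$, and let $\mathcal F=\cC\cap u_0^\perp$.
\begin{enumerate}
\item[(i)] If $\dim\mathcal F\le d-2$, then $H_u$ is exposed for every $u$ close enough to $u_0$ with $F(u)>0$.
\item[(ii)] Let $V$ be a neighbourhood of a point of $\mathcal F$. Whatever the dimension of $\mathcal F$, the halfspace $H_u$ is exposed for every $u$ close enough to $u_0$ with $F(u)>0$ and $\cC\cap H_u\cap V=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit $o\in\inte\cC$, taking the one in condition (b) if that condition holds. Let $\Sigma$ be the unit sphere of $o^\perp$, and normalize $u=a-o$ and $u_0=a_0-o$ with $a,a_0\in o^\perp$. Put
\[
h(\omega)=\ip a\omega-g(\omega),\qquad k(\omega,z)=\rho\big(\omega+(g(\omega)+z)o\big),\qquad\Lambda(\omega,z)=\int_0^{z_+}k(\omega,z')\,dz' .
\]
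The function $h$ is concave and positively homogeneous. By \eqref{eq:F}, $F(u)=\int_\Sigma\Lambda(\omega,h)\,d\omega$.

\emph{Step 1: a competitor.} Suppose that $H_u$ is not exposed. Then a different halfspace $H_{u'}$ has $\nabla F(u)$ on its boundary and satisfies $F(u')\le F(u)$. Let $\eta\in(0,1)$, to be fixed below. The point $o$ and the points $\omega+(g(\omega)+\eta)o$, $\omega\in\Sigma$, form a compact subset of $\inte\cC$. If $u$ is close to $u_0$, their depths exceed $F(u)$, so they lie in neither halfspace. We may therefore normalize $u'=u+v$, with $v\in o^\perp\setminus\{0\}$ viewed as a linear function. On $\Sigma$ we then have $h<\eta$ and $h+v<\eta$. By \eqref{eq:gradF},
\begin{equation}\label{eq:meanzero}
\int_{\Sigma\cap\{h>0\}}v\,k(\omega,h)\,d\omega=0,
\end{equation}
and consequently
\begin{equation}\label{eq:bregman}
F(u')-F(u)=\int_\Sigma\Big[\Lambda(\omega,h+v)-\Lambda(\omega,h)-v\,k(\omega,h)\one_{h>0}\Big]d\omega .
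\end{equation}
We reach a contradiction by showing that this is positive. Under (b), for small $\eta$ the function $\Lambda(\omega,\cdot)$ is convex on $(-\infty,\eta]$ and strictly convex on $[0,\eta]$. That settles this case.

\emph{Step 2: reduction under \textup{(a)}.} For $0\le z\le1$ we have $0<k_-\le k\le k_+$ and $|\partial_zk|\le k_1$, for some constants $k_\pm,k_1$. Let
\[
\Delta=(h+v)_+-h_+-v\one_{h>0}\ \ge0 .
\]
Split off the term $k(\omega,0)z_+$ from $\Lambda(\omega,z)$. This shows that the integrand in \eqref{eq:bregman} is at least
\[
(k_--k_1\eta)\Delta-k_1|v|\min(|v|,\eta)\one_{h>0}.
\]
Let $K=\{\omega\in o^\perp:\|\omega\|\le1,\ h>0\}$. This is a convex set, of volume $|K|>0$. Put $s=\sup_K|v|$. The last term above integrates to at most $\eta\,k_1m\,|K|\,s\min(1,s/\eta)$. So it suffices to prove that
\begin{equation}\label{eq:coercive}
\int_\Sigma\Delta\,d\omega\ge c'\,|K|\,s\min(1,s/\eta),
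\end{equation}
with $c'>0$ independent of $\eta$, and then to take $\eta$ small.

\emph{Step 3: a direction of slow exit.} There is a constant $T$, independent of $\eta$, such that for $u$ close enough to $u_0$ some $\omega^*\in o^\perp$ satisfies
\begin{equation}\label{eq:exit}
\|\omega^*\|\le T,\qquad h(\omega^*)\ge-\eta,\qquad h\le0\ \text{ on }K+\omega^* .
\end{equation}
In case (i), the convex cone $\{\ip{a_0}\cdot=g\}$ lies in a hyperplane $e^\perp$ of $o^\perp$, with $\|e\|=1$. Given $\eps<1/3$, we have $\{h>0\}\subset\{|\ip e\omega|\le\eps\|\omega\|\}$ for $a$ near $a_0$. Take $\omega^*=3\eps e$, with $\eps$ small in terms of $\eta$.

In case (ii), write the given point as $\omega_1+g(\omega_1)o$. Then $h<0$ on a closed ball of fixed radius $r_1$ about $\omega_1$, and $h(\omega_1)\to0$ as $a\to a_0$. Take $\omega^*=\omega_1/r_1$.

\emph{Step 4: proof of \eqref{eq:coercive}.} There is $c>0$, depending only on $m$ and $k_\pm$, such that both sets $K_\pm=K\cap\{\pm v\ge cs\}$ have volume at least $c|K|$. Indeed, suppose for instance that $v=s$ at a point of $\overline K$. Then $v\ge s/2$ on the image of $K$ under the homothety of ratio $1/4$ centred there. By \eqref{eq:meanzero} and homogeneity, $\int_Kv_-\ge(k_-/k_+)4^{-m}s|K|/2$. Since $v_-\le s$, the claim follows.

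Let $K'=K_+$ if $v(\omega^*)\ge0$, and $K'=K_-$ otherwise. Put $\tau_0=\min(1,cs/(2\eta))$. Consider a line $\tau\mapsto\omega+\tau\omega^*$ that meets $K'$. By \eqref{eq:exit}, it does so in a parameter interval of length $l\le1$, and $h$ reaches zero at most one unit after the start of this interval. From that start onwards, $v$ keeps its sign and $|v|\ge cs$. By superadditivity, $h$ decreases along the line at rate at most $\eta$.

If $K'=K_+$, then $-cs/2\le h\le0$ for $\tau_0$ units after the zero. If $K'=K_-$, then $0<h\le cs/2$ for $\min(l,\tau_0)$ units before it. In both cases $\Delta\ge cs/2$ on a parameter set of length at least $l\tau_0$, inside the ball of radius $1+2T$. By Fubini's theorem, the integral of $\Delta$ over this ball is at least $(cs/2)\,\tau_0|K'|$. As $\Delta$ is positively homogeneous, \eqref{eq:coercive} follows.
\end{proof}

\end{document}
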